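\documentclass[preprint,1p,times]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\newcommand{\A}{\mathbf{A}}
\newcommand{\K}{\mathcal{K}}

\begin{document}
\begin{frontmatter}
\title{The matrix equation $X-\sum_{i=1}^{m}A_i^*X^{-1}A_i=Q$: existence and uniqueness for $Q\ge0$, and sharp perturbation bounds for $Q>0$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For positive definite $Q$, the equation $X-\sum_{i=1}^mA_i^*X^{-1}A_i=Q$ has a positive definite solution, this solution is unique, and the fixed point iteration converges to it globally. Each of these statements can fail when $Q$ is only positive semidefinite. For $Q\ge0$ and arbitrary $A_i$ we give a necessary and sufficient condition for each of them, in terms of one cone defined by linear matrix inequalities. The existence and uniqueness criteria extend to solutions with positive definite real part when $\re Q\ge0$. For $Q>0$ we also find the optimal worst-case contraction factor of the iteration, and a sharp relative perturbation bound that is independent of the $A_i$ and holds for all perturbations that keep $Q$ positive definite.
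\end{abstract}
\end{frontmatter}

\section{Introduction}
We study the equation
\begin{equation}\label{eq}
X-\sum_{i=1}^{m}A_i^*X^{-1}A_i=Q
\end{equation}
and the iteration
\begin{equation}\label{it}
X_0>0,\qquad X_{k+1}=Q+\sum_{i=1}^{m}A_i^*X_k^{-1}A_i .
\end{equation}
Here $A_1,\dots,A_m$ are arbitrary complex $n\times n$ matrices and, unless stated otherwise, $Q$ is positive semidefinite. The equation occurs in filtering, in interpolation theory and, as the matrix Dyson equation, in random matrix theory.

Li \cite[Theorem 3.2]{Li} proved that for $Q>0$ there is exactly one positive definite solution and that (\ref{it}) always converges to it. Earlier results of this kind are due to Ferrante and Levy \cite{FL} for $m=1$ and to Ran and Reurings \cite{RR}. The most general version known to us is that of Helton, Rashidi Far and Speicher \cite{HRS}. It holds in $C^*$-algebras and allows non-Hermitian $Q$, but requires $\re Q\ge\varepsilon I$ for some $\varepsilon>0$. Their Remark 3.3 explains that the strict contraction behind the proof is lost when only $\re Q\ge0$ is assumed.

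Two works are closest to the semidefinite case. Kargin \cite{Ka} characterized solvability when $Q=0$ and all $A_i$ are Hermitian. Lins \cite{Lins} used Collatz--Wielandt numbers and recession maps to characterize the analytic, order-preserving, subhomogeneous maps that have a globally attracting fixed point, and applied this to a Riccati-type equation with semidefinite coefficients. His criterion applies to the double step of (\ref{it}). It does not decide existence or uniqueness for Eq.~(\ref{eq}) when global convergence fails, as it does whenever $Q=0$.

Our main result, Theorem \ref{main}, settles existence, uniqueness and global convergence for every $Q\ge0$ and all $A_i$. The three answers are read off from one explicit cone $\K$ and one bilinear form on it. The convergence criterion may be seen as a concrete form of Lins's condition. The existence and uniqueness criteria are, to our knowledge, new. For $Q>0$ the cone is trivial and Li's theorem is recovered. Theorem \ref{acc} then decides existence and uniqueness for Eq.~(\ref{eq}) in the boundary case $\re Q\ge0$ of \cite{HRS}.

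We also strengthen the conclusions for $Q>0$. Theorem \ref{rate} gives the optimal contraction factor in terms of the size of the $A_i$ relative to $Q$. Theorem \ref{pert} gives a sharp perturbation bound. The three bounds in \cite[Section 4]{Li} require small perturbations, and each either restricts the size of the $A_i$ or involves the solution. Ours has none of these limitations.

Section 2 contains three lemmas, and Section 3 the results on solutions. Sections 4, 5 and 6 treat perturbation bounds, backward error and conditioning. Examples follow in Section 7.

The spectral norm is $\|\cdot\|$, $\re X=(X+X^*)/2$, and $P_U$ is the orthogonal projection onto a subspace $U$. Inequalities and intervals refer to the L\"owner order. The Thompson distance between $X,X'>0$ is
\[
d(X,X')=\min\{s\ge0:\ e^{-s}X\le X'\le e^sX\}.
\]
We let $\A$ be the $mn\times n$ block column with blocks $A_1,\dots,A_m$, and put
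\[
\Phi(Y)=\sum_{i=1}^mA_i^*YA_i=\A^*(I_m\otimes Y)\A,\qquad F(X)=Q+\Phi(X^{-1}).
\]
The closed convex cone and the form mentioned above are
\begin{equation}\label{cone}
\K=\{Y\ge0:\ QY=0,\ \ \A Y\A^*\le I_m\otimes\Phi(Y)\},\qquad b(Z,Y)=\tr\bigl(Z\Phi(Y)\bigr).
\end{equation}
Note that $b(Z,Y)\ge0$ for $Y,Z\ge0$.

\section{Preliminaries}

\begin{lemma}\label{schur}
Let $Y\ge0$, $P>0$, $c\ge0$, and let $C$ be a matrix of compatible size. Then $CYC^*\le cP$ if and only if $Y^{1/2}C^*P^{-1}CY^{1/2}\le cI$.
\end{lemma}
\begin{proof}
Both inequalities say that $\|P^{-1/2}CY^{1/2}\|^2\le c$.
\end{proof}

\begin{lemma}\label{cong}
Let $C$ be invertible, and replace $Q,A_i$ by $C^*QC,C^*A_iC$. Then solutions and iterates transform by $X\mapsto C^*XC$, the cone $\K$ transforms by $Y\mapsto C^{-1}YC^{-*}$, and the values of $b$ are unchanged.
\end{lemma}
\begin{proof}
The new map $\Phi$ sends $C^{-1}YC^{-*}$ to $C^*\Phi(Y)C$, and the block $A_iYA_j^*$ of $\A Y\A^*$ becomes $C^*A_iYA_j^*C$. The assertions follow by substitution.
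\end{proof}

If a solution $X>0$ exists, the choice $C=X^{-1/2}$ moves it to $I$. We then call the equation \emph{normalized}. This means that $Q+\Phi(I)=I$, so $\|\A\|\le1$ and $\A^*\A v=v$ for $v\in\ker Q$.

\begin{lemma}\label{edge}
Let Eq.~(\ref{eq}) be normalized, $\lambda>1$ and $\Omega_\lambda=[\lambda^{-1}I,\lambda I]$. For $X\in\Omega_\lambda$ put $E_\pm(X)=\ker(X-\lambda^{\pm1}I)$. Then $F(X)\in\Omega_\lambda$ and
\[
E_\pm(F(X))=\{v\in\ker Q:\ A_iv\in E_\mp(X)\text{ for all }i\}.
\]
\end{lemma}
\begin{proof}
We have
\begin{align*}
\lambda I-F(X)&=(\lambda-1)Q+\Phi(\lambda I-X^{-1}),\\
F(X)-\lambda^{-1}I&=(1-\lambda^{-1})Q+\Phi(X^{-1}-\lambda^{-1}I).
\end{align*}
All summands are positive semidefinite, so the kernel of each sum is the intersection of the kernels of its summands.
\end{proof}

\section{Solutions of Eq.~(\ref{eq})}

\subsection{Positive semidefinite $Q$}

\begin{theorem}\label{main}
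Let $Q\ge0$, let $A_1,\dots,A_m$ be arbitrary, and define $\K$ and $b$ by (\ref{cone}).
\begin{enumerate}
\item[(i)] Eq.~(\ref{eq}) has a positive definite solution if and only if for every nonzero $Y\in\K$ there is a $Z\in\K$ with $b(Z,Y)>0$.
\item[(ii)] It has exactly one positive definite solution if and only if $b(Y,Y)>0$ for every nonzero $Y\in\K$. If it has more than one, they form an unbounded set without isolated points.
\item[(iii)] Iteration (\ref{it}) is defined and has a positive definite limit for every $X_0>0$ if and only if $\K=\{0\}$. The limit is then the unique positive definite solution, and the error decays geometrically.
\end{enumerate}
\end{theorem}

The proof rests on a link between $\K$ and invariant subspaces. For a normalized equation, call subspaces $U,V\subseteq\ker Q$, not both zero, an \emph{exchanged pair} if $A_iU\subseteq V$ and $A_iV\subseteq U$ for all $i$. Since $\A$ is isometric on $\ker Q$, both subspaces are then nonzero.

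\begin{lemma}\label{pair}
Let Eq.~(\ref{eq}) be normalized.
\begin{enumerate}
\item[(a)] If $U,V$ is an exchanged pair, then $P_U,P_V\in\K$. If also $U\perp V$, then $b(P_U,P_U)=0$.
\item[(b)] If $Y\in\K$ and $\|Y\|=1$, then $U=\ker(I-Y)$ and $V=\ker(I-\Phi(Y))$ form an exchanged pair.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $0\le\Phi(P_U)\le I$, and $v^*\Phi(P_U)v=\|\A v\|^2=\|v\|^2$ for $v\in V$. Hence $\Phi(P_U)$ is the identity on $V$, and $\Phi(P_U)\ge P_V$. The positive semidefinite contraction $\A P_U\A^*$ has its range in $V^m$. Therefore
\[
\A P_U\A^*\le I_m\otimes P_V\le I_m\otimes\Phi(P_U),
\]
so $P_U\in\K$. By symmetry $P_V\in\K$. If $U\perp V$, then $P_UA_iP_U=0$ for all $i$, which gives $b(P_U,P_U)=0$.

(b) The identity $I-\Phi(Y)=Q+\Phi(I-Y)$ shows that $\Phi(Y)\le I$, $V\subseteq\ker Q$ and $A_iV\subseteq U$. The subspace $U$ is nonzero, and it lies in $\ker Q$ because $QY=0$. For a unit vector $u\in U$, test the inequality in (\ref{cone}) on $\A u$. Since $\A^*\A u=u$, this gives
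\[
1=u^*Yu\le\sum_i(A_iu)^*\Phi(Y)A_iu\le\sum_i\|A_iu\|^2=1 .
\]
Equality forces $A_iu\in V$ for all $i$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{(i), necessity.} Normalize the equation. Given $Y\in\K$ with $\|Y\|=1$, take $V$ from Lemma \ref{pair}(b). Then $P_V\in\K$ and $b(P_V,Y)=\dim V>0$.

\emph{(i), sufficiency.} Choose $Z\in\K$ of maximal rank. For any $Z'\in\K$, the matrices $Z+Z'$ and $Z$ have the same range, so $Z'\le cZ$ for some $c>0$. The hypothesis therefore gives
\begin{equation}\label{nd}
b(Z,Y)>0\qquad\text{for all nonzero }Y\in\K .
\end{equation}
Scale $Z$ down so that $p\|Z\|\le1$, where $p=\|Q+I+\Phi(Z)\|$. For $0<t\le1$ consider the order-reversing map
\[
f_t(Y)=(Q+tI+\Phi(Y))^{-1},\qquad Y\ge0 .
\]
We show that it has a fixed point above $Z$.

Put $P=Q+tI+\Phi(Z)$. Since $P\le pI$, we have $Z\le p^{-1}I\le P^{-1}=f_t(Z)$ and $\Phi(Z)\le P-tI\le(1-t/p)P$. As $Z\in\K$, it follows that $\A Z\A^*\le(1-t/p)\,I_m\otimes P$. By Lemma \ref{schur},
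\[
Z^{1/2}\Phi(P^{-1})Z^{1/2}\le(1-t/p)I .
\]
Also $Z^{1/2}(Q+tI)Z^{1/2}=tZ\le(t/p)I$. Adding these inequalities and applying Lemma \ref{schur} again gives $Z\le f_t(P^{-1})=f_t(f_t(Z))$. Thus $f_t$ maps $[Z,f_t(Z)]$ into itself, and Brouwer's theorem provides $Y_t\ge Z$ with
\begin{equation}\label{reg}
Y_t^{-1}=Q+tI+\Phi(Y_t).
\end{equation}
In particular $Q\le Y_t^{-1}$ and $\Phi(Y_t)\le Y_t^{-1}$. Consequently
\begin{equation}\label{three}
\begin{gathered}
\tr(QY_t)\le n,\qquad b(Z,Y_t)\le\tr(ZY_t^{-1})\le n,\\
\A Y_t\A^*\le I_m\otimes\bigl(Q+tI+\Phi(Y_t)\bigr),
\end{gathered}
\end{equation}
where the last inequality follows from $Y_t^{1/2}\Phi(Y_t)Y_t^{1/2}\le I$ and Lemma \ref{schur}.

Suppose that $\|Y_t\|\to\infty$ along a sequence $t\to0$. Divide (\ref{three}) by $\|Y_t\|$ and pass to a limit point $Y$ of $Y_t/\|Y_t\|$. Then $Y\in\K$, $\|Y\|=1$ and $b(Z,Y)=0$, contrary to (\ref{nd}). So $Y_t$ has a limit point $Y\ge0$ as $t\to0$. By (\ref{reg}), $Y(Q+\Phi(Y))=I$. Hence $Y>0$, and $Y^{-1}$ solves Eq.~(\ref{eq}).

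\emph{(ii).} Assume that $b(Y,Y)>0$ on $\K\setminus\{0\}$. By (i) there is a solution, and we normalize. If $X\ne I$ is another positive definite solution, put $\lambda=e^{d(X,I)}$. By Lemma \ref{edge}, $E_+(X)$ and $E_-(X)$ form an orthogonal exchanged pair. Lemma \ref{pair}(a) then contradicts the assumption.

Conversely, assume that the equation is solvable and that $b(Y,Y)=0$ for some nonzero $Y\in\K$. Normalize at any given solution, and scale $Y$ to norm one. Since $Y\Phi(Y)=0$, the pair $U,V$ of Lemma \ref{pair}(b) is orthogonal. For each $\lambda>1$, the set
\[
\{X\in\Omega_\lambda:\ U\subseteq E_+(X),\ V\subseteq E_-(X)\}
\]
is therefore nonempty. It is compact and convex, and $F$ maps it into itself by Lemma \ref{edge}. Brouwer's theorem gives a solution in $\Omega_\lambda$ of norm $\lambda$. These solutions are unbounded as $\lambda\to\infty$ and tend to $I$ as $\lambda\to1$.

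\emph{(iii).} A positive definite limit of (\ref{it}) is a solution, and $\K=\{0\}$ implies solvability by (i). So in both directions we may normalize. All iterates are then positive definite by Lemma \ref{edge}.

If $\K\ne\{0\}$, there is an exchanged pair $U,V$. Start from $X_0=2I$. By Lemma \ref{edge}, $X_k$ acts on $U+V$ alternately as $2$ and as $1/2$, so the iteration diverges.

Now let $\K=\{0\}$. Define
\[
U_0=\mathbb C^n,\qquad U_{k+1}=\{v\in\ker Q:\ A_iv\in U_k\text{ for all }i\}.
\]
These subspaces decrease, and they are constant from $k=n$ on. If $U_n\ne\{0\}$, then $U_n,U_n$ is an exchanged pair, which Lemma \ref{pair}(a) excludes. Hence $U_n=\{0\}$. For $X\in\Omega_\lambda$, Lemma \ref{edge} gives $E_\pm(F^k(X))\subseteq U_k$ by induction. It follows that
\begin{equation}\label{strict}
d(F^n(X),I)<d(X,I)\qquad\text{for all }X>0,\ X\ne I .
\end{equation}
The numbers $d(X_k,I)$ are nonincreasing, so $(X_k)$ has a limit point $X_*>0$, and $d(F^n(X_*),I)=d(X_*,I)=\lim_kd(X_k,I)$. By (\ref{strict}), $X_*=I$, and thus $X_k\to I$.

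Finally, the recursion $I-\Phi^{k+1}(I)=Q+\Phi(I-\Phi^k(I))$ shows that $I-\Phi^k(I)$ is positive semidefinite with kernel $U_k$. So $\Phi^n(I)<I$, and the derivative $-\Phi$ of $F$ at $I$ has spectral radius less than one. This gives geometric decay.
\end{proof}

\begin{rem}
All three properties depend on $Q$ only through $\ker Q$. The hypothesis $Q\ge0$ is necessary if all iterates are to be positive definite for every $X_0>0$, because $F(sI)\to Q$ as $s\to\infty$.
\end{rem}

For one coefficient, (ii) and (iii) become eigenvector tests. The first of them is analogous to the Hautus test of control theory.

\begin{corollary}\label{one}
Let $m=1$, $A=A_1$ and $Q\ge0$. Let $\mathcal V$ be the set of nonzero $v\in\ker Q$ such that $Av=\mu A^*v$ for some $|\mu|\le1$. Iteration (\ref{it}) converges to a positive definite matrix from every $X_0>0$ if and only if $\mathcal V$ is empty. Eq.~(\ref{eq}) has exactly one positive definite solution if and only if $v^*Av\ne0$ for all $v\in\mathcal V$.
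\end{corollary}
\begin{proof}
If $v\in\mathcal V$, then $vv^*\in\K$ and $b(vv^*,vv^*)=|v^*Av|^2$. Conversely, let $0\ne Y=WW^*\in\K$, with $W$ of full column rank. From $AWW^*A^*\le A^*WW^*A$ we get $AW=A^*WC$ for a contraction $C$ (Douglas's lemma). If $x$ is an eigenvector of $C$, then $v=Wx\in\mathcal V$. If moreover $b(Y,Y)=0$, then $W^*AW=0$, and so $v^*Av=0$.
\end{proof}

\subsection{Non-Hermitian $Q$ with $\re Q\ge0$}

Here we look for solutions in $\mathcal D=\{X:\re X>0\}$. Such a solution satisfies $\re X=\re Q+\Phi(\re X^{-1})$, so it can exist only if $\re Q+\Phi(I)>0$. We reduce the problem to a Hermitian equation with a singular right-hand side.

Put $A_0=(\re Q)^{1/2}$ and $S=Q-\re Q$. For $z=(v,v_0,\dots,v_m)\in(\mathbb C^n)^{m+2}$ define linear maps into $\mathbb C^{2n}$ by
\[
G_jz=(A_jv,\,v_j)\quad(0\le j\le m),\qquad \Pi z=\Bigl(Sv+\sum_{j=0}^mA_j^*v_j,\ v\Bigr).
\]
The \emph{lifted equation} is Eq.~(\ref{eq}) on $\mathbb C^{(m+2)n}\oplus\mathbb C^{2n}$ with the data
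\[
\widehat Q=\begin{pmatrix}G_0^*G_0&0\\0&0\end{pmatrix},\quad
\widehat A_j=\begin{pmatrix}0&0\\G_j&0\end{pmatrix}\ (1\le j\le m),\quad
\widehat A_{m+1}=\begin{pmatrix}0&\Pi^*\\0&0\end{pmatrix}.
\]
Let $\widehat F$ and $\widehat\K$ be its map and its cone, and let $J=\left(\begin{smallmatrix}0&I\\I&0\end{smallmatrix}\right)$ on $\mathbb C^{2n}$.

\begin{theorem}\label{acc}
Let $\re Q\ge0$ and $\re Q+\Phi(I)>0$. Eq.~(\ref{eq}) has a solution in $\mathcal D$ if and only if the lifted equation satisfies the condition in Theorem \ref{main}(i). In that case the solution is unique in $\mathcal D$ if and only if there is no $Z\ne0$ with $\diag(0,Z)\in\widehat\K$ and $ZJZ=0$.
\end{theorem}
\begin{proof}
By hypothesis, $\Pi$ is onto and the $G_j$ have no common null vector. So for $N>0$ we may define the positive definite matrices
\[
W(N)=G_0^*G_0+\sum_{j=1}^mG_j^*NG_j,\qquad T(N)=\bigl(\Pi\,W(N)^{-1}\Pi^*\bigr)^{-1}.
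\]
The positive definite solutions of the lifted equation are exactly the matrices $\diag(W(N),N^{-1})$ with $T(N)=N$.

\emph{Step 1: $F$ is a restriction of $T$.} We use the classical embedding of a Siegel half-space in the positive definite cone. Every $N>0$ of order $2n$ factors uniquely as
\[
N=\begin{pmatrix}I&-\Gamma\\0&I\end{pmatrix}^{\!*}\begin{pmatrix}P^{-1}&0\\0&P'\end{pmatrix}\begin{pmatrix}I&-\Gamma\\0&I\end{pmatrix},\qquad P,P'>0 .
\]
Passing from $N$ to $JN^{-1}J$ replaces $(P,P',\Gamma)$ by $(P',P,-\Gamma^*)$. For $X\in\mathcal D$, let $N_X$ correspond to $P=P'=\re X$ and $\Gamma=X-\re X$. Then $X\mapsto N_X$ is a bijection from $\mathcal D$ onto $\mathcal N=\{N>0:JNJ=N^{-1}\}$. We have $N_I=I$ and, for $y=(p,v)$,
\begin{equation}\label{form}
y^*N_Xy=(p-Xv)^*(\re X)^{-1}(p-Xv)+2\re(v^*p).
\end{equation}

The value $y^*T(N_X)y$ is the minimum of $z^*W(N_X)z$ subject to $\Pi z=y$. Put $D_0=I$, $D_j=X$ for $j\ge1$, $R_j=\re(D_j^{-1})$ and $u_j=v_j-D_j^{-1}A_jv$. Then $R_j^{-1}=D_j^*(\re D_j)^{-1}D_j$. By (\ref{form}), the problem becomes
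\[
\text{minimize}\quad\sum_{j=0}^mu_j^*R_j^{-1}u_j+2\re(v^*p)\quad\text{subject to}\quad\sum_{j=0}^mA_j^*u_j=p-F(X)v .
\]
Since $\sum_{j=0}^mA_j^*R_jA_j=\re F(X)>0$, the minimum is the right side of (\ref{form}) with $F(X)$ in place of $X$. Thus $T(N_X)=N_{F(X)}$.

\emph{Step 2: existence.} By Step 1, a solution in $\mathcal D$ gives a positive definite solution of the lifted equation. Conversely, let $T(N_*)=N_*>0$. The map $T$ preserves order, and $T(cN_*)\le cN_*$ for $c\ge1$. Hence $F$ maps the set $\{X\in\mathcal D:N_X\le cN_*\}$ into itself. This set is nonempty for large $c$. It is convex by (\ref{form}), since $(x,P)\mapsto x^*P^{-1}x$ is jointly convex. It is compact because the diagonal blocks $P^{-1}$ and $P+\Gamma^*P^{-1}\Gamma$ of $N_X$ are bounded on it. Brouwer's theorem gives a solution in $\mathcal D$. The first assertion now follows from Theorem \ref{main}(i).

\emph{Step 3: uniqueness.} Let $N_*\in\mathcal N$ be fixed by $T$, and normalize the lifted equation at the corresponding solution. Both $N$ and $Z$ are transformed by congruence with $N_*^{-1/2}$. Since $N_*^{-1/2}JN_*^{-1/2}=J$, this preserves $\mathcal N$ and the condition $ZJZ=0$. The coefficients remain block off-diagonal. We keep the names $W$ and $T$ for the transformed maps. Thus $W(N)$ is the first block of $\widehat F(\diag(I,N^{-1}))$, and $T(N)^{-1}$ is the second block of $\widehat F^2(\diag(I,N^{-1}))$.

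Suppose that $T$ fixes some $N\in\mathcal N\setminus\{I\}$. Put $\lambda=\|N\|=\|N^{-1}\|>1$ and $U=\ker(N-\lambda I)$. By Lemma \ref{edge}, the solution $\diag(W(N),N^{-1})$ lies in $\Omega_\lambda$, and the subspaces $0\oplus U$ and $\ker(W(N)-\lambda I)\oplus0$ form an exchanged pair. Hence $\diag(0,P_U)\in\widehat\K$. Also $P_UJP_U=0$, because $JU=\ker(N-\lambda^{-1}I)\perp U$.

Conversely, let $Z$ be as in the statement, with $\|Z\|=1$, and put $U=\ker(I-Z)$. Then $JU\perp U$, and $0\oplus U$ belongs to an exchanged pair by Lemma \ref{pair}(b). The compact convex set
\[
\Lambda=\{H=H^*:\ JHJ=-H,\ \|H\|\le1,\ Hu=u\text{ for all }u\in U\}
\]
contains $P_U-JP_UJ$. Let $H\in\Lambda$. Step 1 gives $T(e^H)\in\mathcal N$. Apply Lemma \ref{edge} twice with $\lambda=e$, starting from $\diag(I,e^{-H})$. This shows that $T(e^H)$ lies in $[e^{-1}I,eI]$ and acts as $e$ on $U$. So $H\mapsto\log T(e^H)$ maps $\Lambda$ into itself and has a fixed point. As $0\notin\Lambda$, we obtain a second solution in $\mathcal D$.
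\end{proof}

\subsection{The rate of convergence for $Q>0$}

For $Q>0$ put
\[
\kappa=\|Q^{-1/2}\Phi(Q^{-1})Q^{-1/2}\|,\qquad q=\frac{\sqrt{1+4\kappa}-1}{\sqrt{1+4\kappa}+1}.
\]
The usual Thompson metric argument (see \cite{LL}) gives the factor $\kappa/(1+\kappa)$, which also appears in \cite{DB} for the vector equation. We obtain $q$ by shifting the metric by $Q/2$. The shift is a matrix version of the change of variable used for the scalar monomer--dimer recursion in \cite{SSSY}, and the factor $q$ is familiar from that setting and from continued fractions.

\begin{theorem}\label{rate}
Let $Q>0$. For all $X',X''>Q/2$,
\[
d\bigl(F(X')-\tfrac12Q,\,F(X'')-\tfrac12Q\bigr)\le q\,d\bigl(X'-\tfrac12Q,\,X''-\tfrac12Q\bigr).
\]
If $X$ is the positive definite solution, then $d(X_k,X)\le q^{k-2}\log(1+2\kappa)$ for every $X_0>0$ and $k\ge2$. For no $\kappa>0$ does a geometric rate smaller than $q$ hold for all equations with that $\kappa$.
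\end{theorem}
\begin{proof}
By Lemma \ref{cong} we may take $Q=I$. In the variable $Z=2X'-I>0$, the map $F$ becomes $h(Z)=I+4\Phi((I+Z)^{-1})$. Put $M=(I+e^sZ)^{-1}$, so that $dM/ds=-M(I-M)$. Since $4M((1-q)I-M)\le(1-q)^2I$ and $\kappa(1-q)^2=q$,
\[
\frac{d}{ds}\bigl(e^{qs}h(e^sZ)\bigr)=e^{qs}\Bigl(qI-\Phi\bigl(4M((1-q)I-M)\bigr)\Bigr)\ge0 .
\]
Thus $0<Z'\le e^sZ$ with $s\ge0$ implies $h(Z')\ge h(e^sZ)\ge e^{-qs}h(Z)$. Interchanging $Z$ and $Z'$ proves the first claim.

Both $X_2$ and $X$ lie in $[I,(1+\kappa)I]$, so their shifted distance is at most $\log(1+2\kappa)$. Adding $I/2$ to both arguments does not increase $d$, and the second claim follows. Finally, the scalar map $x\mapsto1+\kappa/x$ has derivative $-q$ at its positive fixed point.
\end{proof}

\section{Perturbation bounds}

Let $Q,\widetilde Q>0$. Let $X$ and $\widetilde X$ be the positive definite solutions for the data $(Q,A_i)$ and $(\widetilde Q,\widetilde A_i)$. The prefix $\Delta$ denotes a perturbed quantity minus the original one. Put
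\[
\xi=\|Q^{-1/2}\Delta Q\,\widetilde Q^{-1/2}\|+\|(I_m\otimes\widetilde Q^{-1/2})\Delta\A\,Q^{-1/2}\|+\|(I_m\otimes Q^{-1/2})\Delta\A\,\widetilde Q^{-1/2}\|.
\]
In particular,
\[
\xi\le\frac{\|\Delta Q\|+2\,\|\sum_i\Delta A_i^*\Delta A_i\|^{1/2}}{\bigl(\lambda_{\min}(Q)\,\lambda_{\min}(\widetilde Q)\bigr)^{1/2}} .
\]

\begin{theorem}\label{pert}
For all $Q,\widetilde Q>0$ and all $A_i,\widetilde A_i$,
\begin{equation}\label{pb}
2\sinh\frac{d(X,\widetilde X)}2=\|X^{-1/2}\Delta X\,\widetilde X^{-1/2}\|\le\xi,
\end{equation}
and consequently $\|\Delta X\|/\|X\|\le\xi+\xi^2$. Equality holds in (\ref{pb}) if all $A_i$ and $\widetilde A_i$ vanish. For $Q=\widetilde Q=I$, the bound (\ref{pb}) is best possible for every value of $\xi$, already when $m=1$ and $n=2$.
\end{theorem}
\begin{proof}
With $C=X^{-1/2}\widetilde X^{1/2}$, the matrix in (\ref{pb}) is $C-C^{-*}$. Its singular values are $|\sigma-\sigma^{-1}|$, where $\sigma^2$ runs over the eigenvalues of $X^{-1}\widetilde X$. This proves the equality in (\ref{pb}).

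Put $B_i=X^{-1}A_i$ and $\widetilde B_i=\widetilde X^{-1}\widetilde A_i$. Subtract the two equations and use $X^{-1}\Delta X\widetilde X^{-1}=X^{-1}-\widetilde X^{-1}$. This gives the exact identity
\begin{equation}\label{stein}
\Delta X+\sum_iB_i^*\Delta X\widetilde B_i=\Delta Q+\sum_i\bigl(\Delta A_i^*\widetilde B_i+B_i^*\Delta A_i\bigr).
\end{equation}
Take vectors with $u^*Xu=v^*\widetilde Xv=1$. For finite words $w$ in the letters $1,\dots,m$, define $u_\emptyset=u$, $v_\emptyset=v$, $u_{iw}=B_iu_w$ and $v_{iw}=\widetilde B_iv_w$. We have $\sum_iB_i^*XB_i=X-Q\le\theta X$ for some $0\le\theta<1$. Hence $\sum_{|w|=k}u_w^*Xu_w\le\theta^k$, and a similar estimate holds for the $v_w$. Telescoping gives
\begin{equation}\label{energy}
\sum_w\|Q^{1/2}u_w\|^2=1,\qquad\sum_w\|\widetilde Q^{1/2}v_w\|^2=1 .
\end{equation}
Now iterate (\ref{stein}). The remainder $\sum_{|w|=k}u_w^*\Delta Xv_w$ tends to zero, so
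\[
u^*\Delta Xv=\sum_w(-1)^{|w|}\Bigl(u_w^*\Delta Q\,v_w+\sum_i(\Delta A_iu_w)^*v_{iw}+\sum_iu_{iw}^*\Delta A_iv_w\Bigr).
\]
Each nonempty word occurs exactly once as $iw$. By the Cauchy--Schwarz inequality and (\ref{energy}), the three series are bounded by the three terms of $\xi$. This proves (\ref{pb}). With $d=d(X,\widetilde X)$ we then get
\[
\|\Delta X\|/\|X\|\le e^d-1=2e^{d/2}\sinh(d/2)\le(1+\xi)\xi .
\]

If the coefficients vanish, then $X=Q$ and $\widetilde X=\widetilde Q$, so equality holds. For the last claim, fix $\delta>0$ and take
\[
Q=\widetilde Q=I,\qquad A_1=\begin{pmatrix}0&t\\t+\delta&0\end{pmatrix},\qquad\widetilde A_1=A_1^*,\qquad t>0 .
\]
Then $\xi=2\delta$. The iteration preserves diagonal matrices, so $X=\diag(x,y)$ and $\widetilde X=\diag(y,x)$, where $xy=y+(t+\delta)^2=x+t^2$. Hence $x-y=2t\delta+\delta^2$ and $y^2\le y+(t+\delta)^2$. As $t\to\infty$, we obtain $x,y=O(t)$ and $xy=t^2+O(t)$. The left side of (\ref{pb}) equals $(x-y)/\sqrt{xy}$, which tends to $2\delta$.
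\end{proof}

\section{Backward error}

Theorem \ref{pert} yields a residual bound without the hypothesis $\sum_i\|\widetilde X^{-1}A_i\|^2<1$ of \cite[Theorem 5.1]{Li}. A related absolute bound for $X^{-1}$ is given in \cite[Proposition B.6]{HMS}.

\begin{corollary}
Let $Q>0$, let $X$ be the positive definite solution, and let $\widetilde X>0$ have residual $R=F(\widetilde X)-\widetilde X$. If $r=\|Q^{-1/2}RQ^{-1/2}\|<1$, then $\|\widetilde X-X\|\le\frac{r}{1-r}\|X\|$.
\end{corollary}
\begin{proof}
The matrix $\widetilde X$ solves Eq.~(\ref{eq}) with $Q$ replaced by $Q-R>0$. In this case $\xi=2\sinh(d(Q,Q-R)/2)$, so (\ref{pb}) gives $d(X,\widetilde X)\le d(Q,Q-R)\le-\log(1-r)$.
\end{proof}

\section{Condition number}

The condition numbers in \cite[Section 6]{Li} are expressed through the inverse of the operator $\mathbf LH=H+\Phi(X^{-1}HX^{-1})$ on Hermitian matrices. This operator is the derivative of $X-F(X)$. For semidefinite $Q$, it is invertible exactly in case (ii) of Theorem \ref{main}.

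\begin{theorem}
Let $Q\ge0$ and let $X>0$ solve Eq.~(\ref{eq}). Then $\mathbf L$ is invertible if and only if $X$ is the only positive definite solution.
\end{theorem}
\begin{proof}
If $\mathbf L$ is invertible, then $X$ is an isolated solution, and so it is unique by Theorem \ref{main}(ii). If not, normalize and choose $H=H^*$ with $\|H\|=1$ and $\Phi(H)=-H$. The identities $I\mp H=Q+\Phi(I\pm H)$ show that $\ker(I-H)$ and $\ker(I+H)$ form an orthogonal exchanged pair. Uniqueness then fails by Lemma \ref{pair}(a) and Theorem \ref{main}(ii).
\end{proof}

\section{Examples}

All four situations allowed by Theorem \ref{main} occur with $n=2$ and singular $Q$.

\begin{example}
Let $m=1$, $Q=\diag(0,1)$ and $A_1=\left(\begin{smallmatrix}0&a\\1&0\end{smallmatrix}\right)$ with $a>0$. Then $A_1e_1=a^{-1}A_1^*e_1$. For $a<1$ the cone is trivial, and (\ref{it}) converges globally to $\diag(1-a^2,(1-a^2)^{-1})$. For $a\ge1$ the cone is the ray through $e_1e_1^*$. The form $b$ vanishes on it, so there is no positive definite solution.
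\end{example}

\begin{example}
Let $Q=0$ and $A_i=\sigma_i/\sqrt m$ for $1\le i\le m$, where $\sigma_1,\sigma_2,\sigma_3$ are the Pauli matrices. For $m=3$ we have $b(Y,Y)=(2(\tr Y)^2-\tr Y^2)/3>0$ for all nonzero $Y\ge0$. So $I$ is the only positive definite solution, although (\ref{it}) oscillates when $X_0=2I$. For $m=2$ we have $Y=e_1e_1^*\in\K$ and $b(Y,Y)=0$, and $\diag(s,s^{-1})$ is a solution for every $s>0$.
\end{example}

\begin{thebibliography}{99}
\bibitem{Li} J. Li, Solutions and perturbation analysis of the matrix equation $X-\sum_{i=1}^mA_i^*X^{-1}A_i=Q$, arXiv:1208.3672 (2012).
\bibitem{FL} A. Ferrante, B.C. Levy, Hermitian solutions of the equation $X=Q+NX^{-1}N^*$, Linear Algebra Appl. 247 (1996) 359--373.
\bibitem{RR} A.C.M. Ran, M.C.B. Reurings, A nonlinear matrix equation connected to interpolation theory, Linear Algebra Appl. 379 (2004) 289--302.
\bibitem{HRS} J.W. Helton, R. Rashidi Far, R. Speicher, Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints, Int. Math. Res. Not. (2007), arXiv:math/0703510.
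\bibitem{Ka} V. Kargin, An algebraic characterization of non-singular matrix semicircles, arXiv:2604.23089 (2026).
\bibitem{Lins} B. Lins, Bounded fixed point sets and Krasnoselskii iterates of Thompson metric nonexpansive maps, arXiv:2306.10333 (2023).
\bibitem{LL} H. Lee, Y. Lim, Invariant metrics, contractions and nonlinear matrix equations, Nonlinearity 21 (2008) 857--878.
\bibitem{DB} N. Deniskin, M. Benzi, Convergence and acceleration of a nonlinear fixed-point iteration for computing the Fitness Centrality of general graphs, arXiv:2608.28634 (2026).
\bibitem{SSSY} A. Sinclair, P. Srivastava, D. \v Stefankovi\v c, Y. Yin, Spatial mixing and the connective constant: optimal bounds, Probab. Theory Related Fields 168 (2017) 153--197.
\bibitem{HMS} J. Hoffmann, T. Mai, R. Speicher, Computing the noncommutative inner rank by means of operator-valued free probability theory, arXiv:2308.03667 (2023).
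\end{thebibliography}
\end{document}
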